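\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newenvironment{proof}{\noindent{\em Proof:} }{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\yb}{\mathbf y}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\Tb}{\mathbb T}
\newcommand{\Cb}{\mathbb C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Xc}{\mathcal X}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Span}{\operatorname{span}}

\title{Flocking in linear stochastic networks:\\ an index theorem and the need for expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

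\begin{document}
\maketitle

\begin{abstract}
We determine when a large linear network of agents, each driven by its own noise, moves as a flock, that is, as a few common factors plus idiosyncratic noise. For an infinite network $\yb(t+1)=A\yb(t)+\wb(t)$, the number of dynamic factors is minus the Fredholm index of $I-zA$ on the unit circle. The number of static factors is the dimension of the reachable space modulo $\ell^2$. This disproves a conjecture of Bottegal and Picci and gives its correct form. We then prove that a network with bounded variances and no dominant agent can flock only if it contains large expanders. On a finite graph of bounded degree, the strongest attainable flock has, up to constants, the size of the largest expander subgraph. In particular, no choice of gains gives a flock with bounded variances on a lattice, a nearest-neighbor graph or a planar graph of bounded degree.
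\end{abstract}

\section{Introduction}\label{sec:intro}

Generalized Factor Analysis (GFA) splits a large family of random variables into a part driven by a few common factors and a weakly correlated remainder \cite{CR,FL}. Bottegal and Picci \cite{BP} proposed to read the first part as a {\em flock}, and asked which interactions among noisy agents produce one. They worked out a leader-following model and a consensus model, and conjectured that the flock of a linear network reproduces the unbounded part of its interaction matrix.

Econometricians have asked the same question in the form: can individual shocks add up to a common one? Lippi \cite{Lippi} studied stationary solutions of infinite autoregressive systems and their common components. The established mechanism is a {\em dominant unit}, an agent whose total influence on the others is unbounded \cite{ACOT,CP11,CP13,PY}. Recently Mlikota \cite{Mlikota} bounded the covariance eigenvalues of a network autoregression in terms of the singular values of the network. He also showed, on a binary tree, that the largest eigenvalue can diverge without a dominant unit. A diverging eigenvalue is, however, only half of a factor structure, since all but a few eigenvalues must also stay bounded. To our knowledge, no necessary and sufficient condition has been given.

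In control theory it is known that spatially invariant consensus protocols lose coherence on low-dimensional lattices \cite{BJMP}, and that Laplacian protocols scale well on expanders \cite{TMS}. These results leave open whether heterogeneous, directed or negative gains could produce a flock on other graphs. We show that they cannot.

\subsection{Problem statement and scope of the paper}

Let $V$ be a finite or countable set of agents, and let $\ell^2=\ell^2(V;\Cb)$. We write $1_S$ for multiplication by the indicator of $S\subset V$, and $M[v]=\langle Mv,v\rangle$. The unit circle is $\Tb$, with normalized arc length $\mu$. A {\em network} is a system
\begin{equation}\label{eq:net}
\yb(t+1)=A\yb(t)+\wb(t),\qquad t\in\mathbb Z,
\end{equation}
where $A$ is a real $V\times V$ matrix and $\wb$ is white noise with identity covariance.

Throughout we assume that a steady state exists, in the following sense. The products $A^{k+1}=A\cdot A^k$ are given by absolutely convergent series, and for every $i$
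\begin{equation}\label{eq:adm}
\sigma_i^2:=\sum_{k\ge0}\sum_j (A^k)_{ij}^2<\infty,\qquad \sum_j|A_{ij}|\sigma_j<\infty .
\end{equation}
Then $\yb(t)=\sum_{k\geq0}A^k\wb(t-1-k)$ solves \eqref{eq:net}, and agent $i$ has variance $\sigma_i^2\ge1$. The second condition is automatic if each row of $A$ has finitely many nonzero entries. For finite $V$, \eqref{eq:adm} says that $A$ is stable. We do not assume that $A$ is bounded on $\ell^2$.

We ask two questions. For which matrices $A$ does $\yb$ have a factor structure, and with how many factors? And which interaction graphs can carry a flock when no agent is dominant?

\subsection{Examples}\label{sec:ex}

\subsubsection{A chain}
Agent $0$ is white noise, and $\yb_{k+1}(t+1)=a\yb_k(t)+\wb_{k+1}(t)$. Thus $A=aZ$, where $Z$ is the unilateral shift. The steady state exists for every $a$, but the variances are bounded only if $|a|<1$.

\subsubsection{A leader with unequal followers}
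Agent $0$ is white noise, and for $k\ge1$
\begin{equation}\label{eq:leader}
\yb_k(t+1)=\yb_0(t)+a_k\yb_k(t)+\wb_k(t),
\end{equation}
with $\sup|a_k|<1$. Here $A$ is a bounded operator plus an unbounded matrix of rank one.

\subsubsection{Broadcasting along a tree}
Each agent of a binary tree copies its parent with gain $a$, where $1/2<a^2<1$. Degrees and variances are bounded, but the covariance matrix is unbounded \cite[Remark 3]{Mlikota}. We shall see that this is not a flock, and that replacing copying by suitable averaging turns it into one.

\subsection{Structure of the paper}

Section \ref{sec:review} recalls the static and dynamic notions of factor structure. Sections \ref{sec:index} and \ref{sec:static} answer the first question for each of them (Theorems \ref{th:index} and \ref{th:static}). Section \ref{sec:exp} answers the second and contains our main results, Theorems \ref{th:finite} and \ref{th:infinite}. The longer proofs are in the Appendix.

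\section{A short review of factor structures}\label{sec:review}

Let $M$ be a positive semidefinite matrix indexed by $V$. We let $\lambda_j(M)\in[0,\infty]$ be the supremum of the $j$-th largest eigenvalues of its finite principal submatrices, with $\lambda_0=\infty$, and $\lambda_j=0$ for $j>|V|$.

By \eqref{eq:adm}, row $i$ of $W(z)=\sum_{k\ge0}z^kA^k$ is a function $W_i\in L^2(\Tb;\ell^2)$ of norm $\sigma_i$. The spectral density and the covariance of $\yb$ are
\[
\Phi(z)=W(z)W(z)^*,\qquad \Sigma=\int\Phi\,d\mu=\sum_{k\geq0}A^k(A^k)^\top .
\]

\begin{definition}
An infinite network has {\em $r$ static factors} if $\lambda_r(\Sigma)=\infty$ and $\lambda_{r+1}(\Sigma)<\infty$. It has {\em $q$ dynamic factors} if $\lambda_q(\Phi(z))=\infty$ almost everywhere and $\lambda_{q+1}(\Phi(z))$ is essentially bounded. It {\em flocks} if it has $q$ dynamic factors for some finite $q\ge1$.
\end{definition}

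The static condition is equivalent to a decomposition $\Sigma=FF^\top+\tilde\Sigma$, where $\tilde\Sigma\ge0$ is bounded on $\ell^2$ and the $r$ columns of $F$ are linearly independent modulo $\ell^2$ \cite{CR,BP}. It corresponds to the GFA representation $\yb(t)=F\xb(t)+\tilde\yb(t)$ of \cite{BP}. The dynamic condition is that of Forni and Lippi \cite{FL}. It means that $\yb$ is a filtered $q$-dimensional white noise plus an idiosyncratic process, so agents may follow the common motion with different delays. Theorem \ref{th:static} shows that a network with $r\ge1$ static factors flocks in this wider sense.

The following lemma replaces the count of diverging eigenvalues by a codimension. Codimensions are algebraic throughout.

\begin{lemma}\label{le:codim}
Let $W$ be a linear map from a Hilbert space to $\Cb^V$ with continuous coordinates. Let $M=WW^*$ be the Gram matrix of these coordinates, and $\Nc=\{g:Wg\in\ell^2\}$. Then $\lambda_{j+1}(M)<\infty$ if and only if $\codim\Nc\le j$. If $\codim \Nc=j$, then $\lambda_{j+1}(M)=\|W|_{\Nc}\|^2$.
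\end{lemma}
\begin{proof}
Let $W_n$ consist of the first $n$ coordinates. The space $\Nc$ is complete in the norm $(\|g\|^2+\|Wg\|^2)^{1/2}$. A bounded operator whose range has finite codimension has closed range. Hence, if $\codim\Nc\le j$, then $\Nc$ is closed and $W$ is bounded on it. The min-max principle gives $\lambda_{j+1}(M)\le\|W|_\Nc\|^2$.

Conversely, let $\lambda=\lambda_{j+1}(M)<\infty$ and let $E$ be a subspace of dimension $j+1$. The sets $\{g\in E:\|g\|=1,\ \|W_ng\|^2\le\lambda\}$ are compact, decreasing, and nonempty by min-max. So $E$ contains a unit vector with $\|Wg\|^2\le\lambda$. Thus every such $E$ meets $\Nc$ nontrivially, and $\codim\Nc\le j$. If equality holds, take $E=\Nc^\perp+\Cb g$ with $0\neq g\in\Nc$ to get $\|Wg\|^2\le\lambda\|g\|^2$.
\end{proof}

\section{Dynamic factors and the Fredholm index}\label{sec:index}

The rows of $A$ lie in $\ell^2$. Hence
\[
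\Dc=\{f\in\ell^2: Af\in\ell^2\}
\]
is a Hilbert space in the graph norm, though it need not be dense in $\ell^2$. For $z\in\Tb$ define
\[
T(z)=I-zA:\Dc\to\ell^2,\qquad \nu(z)=\codim T(z)\Dc .
\]
So $\nu(z)$ counts the independent square-summable harmonic forcings that admit no square-summable response.

\begin{theorem}\label{th:index}
For an infinite network and an integer $q\ge0$, the following are equivalent.
\begin{enumerate}
\item The network has $q$ dynamic factors.
\item $\nu(z)=q$ for every $z\in\Tb$.
\item $T(z)$ is Fredholm for every $z\in\Tb$, and $T(1)$ has index $-q$.
\end{enumerate}
In this case $T(z)$ is bounded below, uniformly on $\Tb$.
\end{theorem}

The proof is in Appendix \ref{app:index}. The stability of the index gives a robustness property which is not apparent from the definition.

\begin{corollary}\label{co:robust}
Suppose that $A$ and $A'$ satisfy \eqref{eq:adm} and that $A$ has $q$ dynamic factors. If $A'-A$ is compact on $\ell^2$, or has sufficiently small norm, then $A'$ has $q$ dynamic factors.
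\end{corollary}

\begin{example}
The chain has $q=0$ if $|a|<1$, has $q=1$ if $|a|>1$, and has no factor structure if $|a|=1$. In \eqref{eq:leader}, both $\Dc$ and $T(z)\Dc$ equal $\{f\in\ell^2:f_0=0\}$, so $q=1$. On the infinite binary tree, $A$ is $\sqrt2|a|>1$ times an isometry with infinite-dimensional cokernel. Hence $\nu\equiv\infty$ and there is no factor structure. \hfill$\Box$
\end{example}

The chain with $|a|>1$ is an instance of a known effect. For Toeplitz matrices, a winding number counts the vanishing singular values of finite sections \cite{BS}, and physicists call the resulting gain topological amplification \cite{PF,WBN}. Theorem \ref{th:index} needs neither translation invariance nor boundedness, and it shows that every factor structure of a network is governed by an index.

\section{Static factors and the reachable space}\label{sec:static}

Let
\[
\Kc=\ell^2+A\ell^2+A^2\ell^2+\cdots
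\]
be the space of states reachable in finitely many steps with square-summable inputs. If $\dim\Kc/\ell^2=r<\infty$, we norm $\Kc$ as $\ell^2\oplus\Cb^r$. Then $A$ is bounded on $\Kc$ by the closed graph theorem.

\begin{theorem}\label{th:static}
An infinite network has $r$ static factors if and only if $\dim\Kc/\ell^2=r$ and $A$ has spectral radius less than one on $\Kc$. In this case the factor loadings span $\Kc$ modulo $\ell^2$, and the network has
\[
q=\dim\,(\ell^2+A\ell^2)/\ell^2
\]
dynamic factors.
\end{theorem}

The proof is in Appendix \ref{app:static}.

Consider now the conjecture in the subsection ``Generalizations'' of \cite{BP}. Let $A=A_0+FG^\top$, where $A_0$ is bounded, $G$ has $p$ independent columns in $\ell^2$, and $F$ has $p$ columns that are independent modulo $\ell^2$. The conjecture says that the unbounded part of $\Sigma$ has the rank and column space of $FG^\top$.

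Here $\ell^2+A\ell^2=\ell^2+\Span F$. By Theorem \ref{th:static}, the conjectured conclusion holds, modulo $\ell^2$, exactly when this space is invariant under $A$ and $A$ has spectral radius less than one on it. What remains true whenever a GFA representation exists is that $p$ is the number of {\em dynamic} factors.

\begin{example}
In \eqref{eq:leader} we have $p=1$, and $\Kc$ is spanned modulo $\ell^2$ by the sequences $(a_k^j)_{k\ge1}$, $j\geq0$. Suppose that $(a_k)$ takes $r$ distinct values $\alpha_1,\dots,\alpha_r$, each infinitely often. Then $\dim\Kc/\ell^2=r$ by the Vandermonde determinant, and $A\prod_l(A-\alpha_lI)=0$. So there are $r$ static factors, and the conjecture fails for $r\geq2$. If infinitely many values are each taken infinitely often, there is no GFA representation at all. \hfill$\Box$
\end{example}

If $A$ is bounded on $\ell^2$, then $\Kc=\ell^2$, so $r\ge1$ is impossible. In particular, the consensus example of \cite{BP} has to be read as a statement about a sequence of finite networks.

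\section{Flocking without dominant agents}\label{sec:exp}

Put $\omega_{ij}=|A_{ij}|+|A_{ji}|$. In this section we assume that, for some $\Delta\ge1$,
\begin{equation}\label{eq:nodom}
\sum_j\omega_{ij}\le\Delta\quad\text{for all }i,\qquad \sigma:=\sup_i\sigma_i<\infty .
\end{equation}
The first condition, bounded row and column sums, is the usual way to exclude dominant units. It allows dense networks, and it gives $\|A\|\le\|\omega\|\le\Delta$.

\begin{definition}
A finite set $U\subset V$ is an {\em $h$-expander} if
\[
\sum_{i\in U'}\sum_{j\in U\setminus U'}\omega_{ij}\ge h|U'|
\]
for all $U'\subset U$ with $|U'|\le|U|/2$. We write $N_h$ for the supremum of the sizes of $h$-expanders. In a graph, the same definition is used with unit edge weights.
\end{definition}

Singletons are $h$-expanders, so $N_h\ge1$. Both theorems below use the next lemma. It says that the few low-energy modes of a local operator are concentrated on $O(N_h)$ agents.

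\begin{lemma}\label{le:loc}
Given $\Delta,M,\varepsilon>0$ and integers $k,R\ge1$, there is $h>0$ with the following property. Let $\omega$ be symmetric and nonnegative, with row sums at most $\Delta$. Let $H\ge0$ be a bounded operator on $\ell^2$ such that
\[
|H_{ij}|\le M\big((I+\omega)^k\big)_{ij}\qquad(i\ne j),
\]
and whose spectral projection for $[0,1)$ has rank at most $R$. Then there is a set $S$ with $|S|\le16RN_h$ such that
\[
\|1_{S^c}v\|\le2H[v]^{1/2}+\varepsilon\|v\|\qquad\text{for all }v\in\ell^2.
\]
\end{lemma}

The proof is in Appendix \ref{app:loc}. The closest earlier result that we know belongs to coarse geometry. Li, \v Spakula and Zhang \cite{LSZ} characterize the block-rank-one projections that are limits of finite-range operators by a measured form of expansion. Our proof uses recursive sparse cuts, as in \cite{KVV}, and a passage from unweighted to weighted partitions in the spirit of \cite{RWZ,Elek}.

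\subsection{Finite networks}

In a large finite network, a flock means that $\lambda_1$ is large while $\lambda_{q+1}$ is not.

\begin{theorem}\label{th:finite}
Given $\Delta$, $\kappa$ and $q$, there are $h>0$ and $C$, depending on nothing else, with the following property. Suppose that a finite network satisfies \eqref{eq:nodom} and
\[
\lambda_{q+1}(\Sigma)\le\kappa\qquad\text{or}\qquad\max_{z\in\Tb}\lambda_{q+1}(\Phi(z))\le\kappa .
\]
Then
\begin{equation}\label{eq:main}
\lambda_1(\Sigma)\le\int\lambda_1(\Phi)\,d\mu\le C\sigma^2N_h .
\end{equation}
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:PhiSigma}
\Phi(z)\le4\Sigma^2 .
\end{equation}
Given a vector $a$, let $u=W(z)^*a$, so that $\bar zA^\top u=u-a$. The Lyapunov equation $\Sigma=A\Sigma A^\top+I$ gives
\[
\|u\|^2=\Sigma[u]-\Sigma[u-a]\le2\|\Sigma a\|\,\|u\| .
\]
Since $\Phi(z)[a]=\|u\|^2$, this is \eqref{eq:PhiSigma}. After replacing $\kappa$ by $4\kappa^2$ if necessary, we may assume the bound on $\Phi$.

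The matrix
\[
H(z)=\kappa\Phi(z)^{-1}=\kappa(I-zA-\bar zA^\top+A^\top A)
\]
has at most $q$ eigenvalues below $1$. Its off-diagonal entries are dominated by those of $\kappa(I+\omega)^2$, and $\|H(z)-H(z')\|\le2\kappa\Delta|z-z'|$. Choose points $z_1,\dots,z_J\in\Tb$, with $J$ depending only on $\kappa\Delta$, such that each $H(z)$ is within $1/128$ of some $H(z_l)$. Apply Lemma \ref{le:loc} to each $H(z_l)$ with $\varepsilon=1/4$ and $R=q+1$. Let $S$ be the union of the resulting sets, so that $|S|\le16(q+1)JN_h$.

Suppose that $\lambda_1(\Phi(z))\ge128\kappa$, and let $v$ be a corresponding unit eigenvector. Then $H(z_l)[v]\le1/64$ for some $l$, whence $\|1_{S^c}v\|\le1/2$. Since $\Phi(z)\geq\lambda_1(\Phi(z))vv^*$, we get $\sum_{i\in S}\Phi_{ii}(z)\ge\frac34\lambda_1(\Phi(z))$. So for every $z$
\[
\lambda_1(\Phi(z))\le128\kappa+\tfrac43\sum_{i\in S}\Phi_{ii}(z).
\]
Integrating, and using $\sigma^2N_h\ge1$, gives the second inequality in \eqref{eq:main}. The first follows from $\Sigma=\int\Phi\,d\mu$.
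\end{proof}

The bound is attained. We say that a network {\em lives on} a graph if $A_{ij}=0$ whenever $i\ne j$ are not adjacent.

\begin{corollary}\label{co:iff}
Let $G_n$ be finite graphs of degree at most $d$, and let $s_n\to\infty$. The following are equivalent.
\begin{enumerate}
\item There are networks living on the $G_n$, with uniformly bounded variances, such that $\liminf\lambda_1(\Sigma_n)/s_n>0$ and $\lambda_{q+1}(\Sigma_n)$ is bounded for some fixed $q$.
\item The same holds with $\max_z\lambda_{q+1}(\Phi_n(z))$ in place of $\lambda_{q+1}(\Sigma_n)$.
\item For some $h>0$, the graphs $G_n$ contain $h$-expanders $U_n$ with $\liminf|U_n|/s_n>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:PhiSigma}, 1) implies 2). Assume 2), and let $\sigma^2$ bound all the variances. By \eqref{eq:adm} we have $|A_{ij}|\le\sigma$, so \eqref{eq:nodom} holds with $\Delta=2\sigma(d+1)$. An $h$-expander for $\omega$ is an $h/(2\sigma)$-expander of the graph. Hence Theorem \ref{th:finite} gives 3).

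For the last implication we use the damped consensus protocol of \cite{BP}. Let $U$ be an $h$-expander with $N\ge2$ vertices, and let $\mathcal L$ be the Laplacian of the induced graph. Put
\[
A=\Big(1-\frac1N\Big)\Big(I-\frac{\mathcal L}{2d}\Big)
\]
on $U$, and $A=0$ elsewhere. The vector that is constant on $U$ has eigenvalue $1-1/N$. By Cheeger's inequality \cite{HLW}, the other eigenvalues lie in $[0,1-\gamma]$ with $\gamma=h^2/(4d^2)$. As $\Sigma=(I-A^2)^{-1}$, we obtain $\lambda_1(\Sigma)\ge N/2$, $\lambda_2(\Sigma)\le1/\gamma$ and $\Sigma_{ii}\le1+1/\gamma$.
\end{proof}

Taking $s_n=|G_n|$, we see that a bounded-degree graph can carry a factor of linear strength exactly when a fixed fraction of its vertices forms an expander. Moreover, up to constants, no linear protocol does better than plain averaging on that expander.

\subsection{Infinite networks}

Under \eqref{eq:nodom}, an infinite network has no static flock, by Section \ref{sec:static}. It can nevertheless have a dynamic one, in the form of a traveling wave.

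\begin{example}\label{ex:tower}
For some fixed $d$ and every $k\geq0$, there is a symmetric stochastic matrix $M_k$ of order $2^k$, with at most $d$ nonzero entries per row, whose norm on vectors of mean zero is at most $1/4$. One can take a fixed power of the lazy random walk on an expander \cite{HLW}, or the full average when $k$ is small.

Arrange the agents in layers $V_k$ of size $2^k$. The single agent of $V_0$ is white noise. The layer $V_{k+1}$ consists of two copies of $V_k$, and each copy applies $M_k$ to the state of $V_k$. Thus every follower averages at most $d$ agents, and $\Delta=3$.

Let $b_k$ be the normalized indicator of $V_k$. Then $Ab_k=\sqrt2\,b_{k+1}$. The orthogonal complement of the $b_k$ is invariant, and $A$ has norm at most $\sqrt2/4$ on it. So $A=\sqrt2Z\oplus A'$ with $\|A'\|<1$, and Theorem \ref{th:index} gives exactly one dynamic factor. For $i\in V_k$,
\[
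\sigma_i^2\le\sum_{j=0}^k\big(2^{j-k}+8^{-j}\big)<4 .
\]
The factor has linear strength. Indeed, the leader's column of $W(z)$ equals $z^k$ on $V_k$, so the spectral density of any $n$ agents has an eigenvalue of at least $n$. By Corollary \ref{co:robust}, the factor survives the removal of any finite set of links, including all those of the leader. \hfill$\Box$
\end{example}

Expanders cannot be avoided in such a construction.

\begin{theorem}\label{th:infinite}
If an infinite network satisfies \eqref{eq:nodom} and flocks, then for some $h>0$ it contains arbitrarily large $h$-expanders.
\end{theorem}

The proof is in Appendix \ref{app:inf}. It does not reduce to Theorem \ref{th:finite} by truncation, since cutting a network need not preserve the bound on $\lambda_{q+1}$. Instead we show that the amplifying part of a power of $A$ has only logarithmic size on any finite set of agents. The nonzero index forces amplification in every distant layer of the network. Infinitely many layers therefore carry a bounded number of amplified modes, and Lemma \ref{le:loc} applies to them.

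\subsection{Interpretation: agents in physical space}

\begin{corollary}\label{co:space}
Consider networks that satisfy \eqref{eq:nodom} with common constants and belong to one of these classes:
\begin{enumerate}
\item they live on planar graphs, or on graphs excluding a fixed minor;
\item they live on $k$-nearest-neighbor graphs of points in $\mathbb R^D$, with $k$ and $D$ fixed;
\item $V\subset\mathbb Z^D$ and $|A_{ij}|\le J(i-j)$ for a fixed summable function $J$.
\end{enumerate}
No infinite network of this kind flocks. For a sequence of finite ones, $\lambda_1(\Sigma_n)\to\infty$ implies $\lambda_j(\Sigma_n)\to\infty$ for every $j$.
\end{corollary}
\begin{proof}
By Theorems \ref{th:finite} and \ref{th:infinite}, it suffices to bound $N_h$ uniformly over the class, for each $h>0$.

In the first two cases, any set $U$ of $n$ agents can be split into two nonadjacent parts of size at most $2n/3$ by deleting $o(n)$ agents \cite{LT,AST,MTTV}. In case 2) we use that the graph induced on $U$ is contained in the $k$-nearest-neighbor graph of $U$. The smaller part has between $n/3-o(n)$ and $n/2$ elements, and its weight to the rest of $U$ is $o(n)$. So $U$ is not an $h$-expander when $n$ is large.

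In the third case, cut $U$ by a randomly shifted grid of cubes of side $L$. The expected weight of the separated ordered pairs is at most $2|U|\sum_xJ(x)\min(1,\|x\|_1/L)$. This is less than $h|U|$ for $L$ large. If $U$ were an $h$-expander with $|U|\ge2L^D$, every such cut would have weight at least $h|U|$.
\end{proof}

Thus, when linear interactions in space create one strong collective mode, they create unboundedly many. This applies in particular to the binary tree of \cite{Mlikota}. If a spatial ensemble does show a factor structure with bounded variances, it must have a common input, a dominant agent, expanding long-range links, or dynamics outside the class \eqref{eq:net}.

\subsection{Generalizations and limits}

The noise may be correlated in space and time, provided that its spectral density lies between $cI$ and $c^{-1}I$ for some $c>0$. Then $\Phi$ and $\Sigma$ lie between constant multiples of those above, and all four theorems persist.

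Theorem \ref{th:finite}, with the hypothesis on $\Phi$, also holds for stable systems $\yb(t)=\sum_{l=1}^pA_l\yb(t-l)+\wb(t)$, with constants depending on $p$. The proof is the same, with $\omega=\sum_l(|A_l|+|A_l|^\top)$ and a new Lipschitz constant for $H(z)$.

Theorem \ref{th:infinite} needs bounded variances, as the chain with $|a|>1$ shows. Also, bounded column sums cannot be replaced by boundedness of $A$ on $\ell^2$. To see this, take layers of sizes $n_k\ge4^k$ with $n_{k+1}/n_k\to\infty$. Let each agent of layer $k+1$ apply the gain $2(n_kn_{k+1})^{-1/2}$ to every agent of layer $k$. Then $A=2Z\oplus0$, so $q=1$, and the variances are bounded. But an agent in the highest layer met by a large set has vanishing weight to the rest of that set, so $N_h<\infty$ for all $h$.

\section{Conclusions}

The factor structure of a linear stochastic network can be read from its interaction matrix. Dynamic factors are counted by a Fredholm index, and static factors by the reachable space. When variances are bounded, a flock requires either dominant agents or expanders. For sequences of finite graphs of bounded degree, the expander condition is necessary and sufficient, with matching sizes. For a single infinite graph we have proved only necessity, together with an example. The exact way in which its expanders must be linked to one another remains to be found. Nonlinear and time-varying interactions are not covered.

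\appendix

\subsection{Proof of Theorem \ref{th:index}}\label{app:index}

For $g\in\ell^2$, \eqref{eq:adm} gives $\sum_k|(A^kg)_i|^2\le\sigma_i^2\|g\|^2$ and $A^{k+1}g=A(A^kg)$. By induction, $A^k(Af)=A^{k+1}f$ for $f\in\Dc$.

If $T(z)f=0$ with $z\in\Tb$, then $A^kf=z^{-k}f$ for all $k$, and the first bound forces $f=0$. So $T(z)$ is always injective. It is bounded on $\Dc$ and norm continuous in $z$. Since a range of finite codimension is closed, $T(z)$ is Fredholm exactly when $\nu(z)<\infty$, and its index is then $-\nu(z)$. The index is constant along norm-continuous paths of semi-Fredholm operators \cite[Ch.~IV, \S5]{Kato}. This proves that 2) and 3) are equivalent. They also imply that the lower bound of $T(z)$ is a positive continuous function on $\Tb$, hence uniformly positive.

Next, $W_i=e_i^\top+z\sum_jA_{ij}W_j$. By \eqref{eq:adm} this series converges absolutely in $L^2(\Tb;\ell^2)$, and hence almost everywhere. So for almost every $z$,
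\begin{equation}\label{eq:right}
(I-zA)W(z)g=g\qquad\text{for all }g\in\ell^2 .
\end{equation}
For fixed $f\in\Dc$, comparing Fourier coefficients gives $W(z)T(z)f=f$ almost everywhere. As $\Dc$ is separable, and each coordinate of both sides is continuous in $f$, for almost every $z$ we have
\begin{equation}\label{eq:left}
W(z)T(z)f=f\qquad\text{for all }f\in\Dc .
\end{equation}
If $f=W(z)g\in\ell^2$, then \eqref{eq:right} shows that $f\in\Dc$ and $g=T(z)f$. Together with \eqref{eq:left}, this gives
\[
\{g:W(z)g\in\ell^2\}=T(z)\Dc ,
\]
and $W(z)$ inverts $T(z)$ on this space. By Lemma \ref{le:codim}, for almost every $z$ the matrix $\Phi(z)$ has exactly $\nu(z)$ infinite eigenvalues. When $\nu(z)=q$, moreover,
\begin{equation}\label{eq:gap}
\lambda_{q+1}(\Phi(z))=\sup_{0\ne f\in\Dc}\frac{\|f\|^2}{\|T(z)f\|^2}.
\end{equation}
Thus 2) and the uniform lower bound imply 1).

Conversely, 1) gives $\nu(z)=q$ and $\|f\|^2\le\kappa\|T(z)f\|^2$ for almost every $z$, with a fixed $\kappa$. By continuity the inequality holds for all $z$. Since $\|Af\|\le\|f\|+\|T(z)f\|$, each $T(z)$ is bounded below in the graph norm, and so is semi-Fredholm. Constancy of the index gives 2). \hfill$\Box$

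\subsection{Proof of Theorem \ref{th:static}}\label{app:static}

Define $\Wc(g_0,g_1,\dots)=\sum_kA^kg_k$ on $\ell^2(\mathbb N;\ell^2)$, coordinatewise. Then $\Sigma=\Wc\Wc^*$. Let $\Xc$ be the range of $\Wc$, with the quotient Hilbert norm. The inclusion $\iota:\ell^2\to\Xc$ is bounded, and $\Kc$ is dense in $\Xc$. Since $A\Wc(g_0,g_1,\dots)=\Wc(0,g_0,g_1,\dots)$, the matrix $A$ acts on $\Xc$ as a contraction. By Lemma \ref{le:codim}, there are $r$ static factors if and only if $\dim\Xc/\ell^2=r$.

Suppose that $\dim\Xc/\ell^2=r$. Then $\ell^2$ is closed in $\Xc$, and its two norms are equivalent. So $\Kc$ is closed, and $\Kc=\Xc$. The spaces $\Kc_j=\ell^2+\dots+A^j\ell^2$ satisfy $\Kc_{j+1}=\ell^2+A\Kc_j$. Once two consecutive ones agree, all later ones do, and hence $\Kc_r=\Xc$.

Now take adjoints in $\Xc$. As $\Wc$ is a coisometry onto $\Xc$, we have $\|f\|_\Xc^2=\sum_{k\ge0}\|\iota^*A^{*k}f\|^2$. Therefore, for some $c>0$,
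\[
\|f\|_\Xc^2-\|A^{*(r+1)}f\|_\Xc^2=\sum_{k=0}^r\|\iota^*A^{*k}f\|^2\ge c\|f\|_\Xc^2 .
\]
The inequality holds because the adjoint of the surjection $(g_0,\dots,g_r)\mapsto\sum_{k\le r}A^kg_k$ is bounded below. So $A^{r+1}$ is a strict contraction on $\Kc$.

Conversely, suppose that $\dim\Kc/\ell^2=r$ and that the spectral radius is less than one. Then every series $\sum A^kg_k$ above converges in $\Kc$. So $\Xc=\Kc$, and there are $r$ static factors.

The range $\Xc$ depends only on $\Wc\Wc^*$, being the Hilbert space with reproducing kernel $\Sigma$ \cite{Aron}. If $\Sigma=FF^\top+\tilde\Sigma$ as in Section \ref{sec:review}, then $\Xc=\Span F+\tilde\Sigma^{1/2}\ell^2$. Hence the loadings span $\Kc$ modulo $\ell^2$.

Finally, let $q=\dim(\ell^2+A\ell^2)/\ell^2$. Then $\Dc$ has codimension $q$ in $\ell^2$, and $q+r$ in $\Kc$. For $z\in\Tb$ the map $I-zA$ is a bijection of $\Kc$. So $T(z)\Dc$ has codimension $q+r$ in $\Kc$, and $q$ in $\ell^2$. Theorem \ref{th:index} completes the proof. \hfill$\Box$

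\subsection{Proof of Lemma \ref{le:loc}}\label{app:loc}

For a partition of $V$, write $i\not\sim j$ if $i$ and $j$ lie in different classes. Sums over pairs are over ordered pairs.

\begin{lemma}\label{le:part}
Given $\Delta$ and $\delta\in(0,1)$, there is $h>0$ with the following property. For every strictly positive $\pi\in\ell^2$ there is a partition of $V$ into finite classes such that
\[
\sum_{i\not\sim j}\omega_{ij}\pi_i\pi_j\le\delta\|\pi\|^2 ,
\]
and every class $U$ has $|U|\le N_h$ or $\sum_{i\in U}\pi_i^2\le\delta\|\pi\|^2$.
\end{lemma}
\begin{proof}
Let $L=2\Delta/\delta$ and $\eta=\delta e^{-2L}$. First divide $V$ into bands according to the position of $\log\pi_i$ in a randomly shifted grid of mesh $L$. The bands are finite. A pair is separated with probability at most $|\log(\pi_i/\pi_j)|/L$, and
\[
\pi_i\pi_j|\log(\pi_i/\pi_j)|\le(\pi_i^2+\pi_j^2)/2 .
\]
So for some shift the separated pairs contribute at most $\Delta\|\pi\|^2/L=\delta\|\pi\|^2/2$.

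Consider a band $B$ with $n$ elements, on which $\beta\le\pi\le e^L\beta$. A piece $U\subset B$ with more than $\max(N_h,\eta n)$ elements is not an $h$-expander. So it has a nonempty subset $U'$, with $|U'|\le|U|/2$, whose weight to $U\setminus U'$ is less than $h|U'|$. Split $U$ accordingly, and charge $h$ to each element of $U'$. Start from $U=B$ and repeat as long as possible.

Each time an element is charged, its piece is at least halved. So it is charged at most $\log_2(2/\eta)$ times. The pairs separated inside $B$ therefore contribute at most
\[
2hn\log_2(2/\eta)\,e^{2L}\beta^2\le2he^{2L}\log_2(2/\eta)\sum_{i\in B}\pi_i^2 .
\]
Choose $h$ so that $2he^{2L}\log_2(2/\eta)\le\delta/2$, and sum over the bands. Finally, a piece with at most $\eta n$ elements has $\sum\pi_i^2\le\eta ne^{2L}\beta^2\le\delta\|\pi\|^2$.
\end{proof}

We also need a smoothing operation. For a bounded vector $u>0$, put
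\begin{equation}\label{eq:smooth}
\pi=\sum_{l\ge0}(2\Delta)^{-l}\omega^lu .
\end{equation}
Then $\pi\ge u$ and $\omega\pi\le2\Delta\pi$ entrywise. If $u\in\ell^2$, then $\|\pi\|\le2\|u\|$.

We now prove Lemma \ref{le:loc}. Let $\Pi$ be the spectral projection of $H$ for $[0,1)$. Since $\sum_i\|\Pi e_i\|^2\le R$, we can choose $u>0$ with $u_i\ge\|\Pi e_i\|$ and $\|u\|^2\le2R$. Define $\pi$ by \eqref{eq:smooth}, so that $\|\pi\|^2\le8R$. Apply Lemma \ref{le:part} with $\delta\le1/(16R)$, to be fixed below.

Call a class {\em heavy} if $\sum\pi_i^2>1/2$ on it. There are at most $16R$ heavy classes, and each has at most $N_h$ elements. Let $S$ be their union.

A walk between different classes has a step that changes class. Since $(I+\omega)\pi\le(1+2\Delta)\pi$, summing over the position of that step gives
\[
\sum_{i\not\sim j}|H_{ij}|\pi_i\pi_j\le Mk(1+2\Delta)^{k-1}\sum_{i\not\sim j}\omega_{ij}\pi_i\pi_j .
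\]
Fix $\delta$, depending only on $\Delta,M,\varepsilon,k,R$, so that the right side is at most $\varepsilon^2/2$.

Let $v$ be a unit vector in the range of $\Pi$. Then $|v_i|\le\|\Pi e_i\|\le\pi_i$. Summing over the classes $U$, we get
\[
\sum_UH[1_Uv]\le H[v]+\varepsilon^2/2 .
\]
If $U$ is not heavy, then $\|\Pi1_U\|^2\le\sum_{i\in U}\pi_i^2\le1/2$. As $H\ge I-\Pi$, this gives $H[1_Uv]\ge\|1_Uv\|^2/2$. Hence $\|1_{S^c}v\|^2\le2H[v]+\varepsilon^2$.

For general $v$, write $v=v'+v''$ with $v'=\Pi v$. Then $\|v''\|^2\le H[v'']$ and $H[v]=H[v']+H[v'']$. So
\begin{align*}
\|1_{S^c}v\|&\le\sqrt2\,H[v']^{1/2}+\varepsilon\|v\|+H[v'']^{1/2}\\
&\le\sqrt3\,H[v]^{1/2}+\varepsilon\|v\| ,
\end{align*}
which proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:infinite}}\label{app:inf}

Constants in this proof may depend on the network. As $A$ is bounded, $\Dc=\ell^2$. By Theorem \ref{th:index}, $T(z)$ is uniformly bounded below, and its range has codimension $q\ge1$.

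\smallskip
{\em Step 1: splitting a power of $A$.}
For $z\in\Tb$ let
\[
T^+(z)=(T(z)^*T(z))^{-1}T(z)^*,\qquad P(z)=I-T(z)T^+(z).
\]
Thus $P(z)$ is the orthogonal projection, of rank $q$, onto $\ker T(z)^*$. On $\Tb$ we have $T(z)^*=I-z^{-1}A^\top$. So $T^+$ and $P$ extend holomorphically to a neighborhood of $\Tb$.

By \eqref{eq:left}, $W(z)=T^+(z)+W(z)P(z)$ almost everywhere. The Fourier coefficients of $T^+$ tend to zero in norm. Hence we can fix $m\ge1$ such that
\begin{equation}\label{eq:split}
A^m=E+K,\qquad\|E\|\le1/8,
\end{equation}
where $K$ is bounded and has rows
\[
K_i=\int z^{-m}W_i(z)P(z)\,d\mu(z).
\]

\smallskip
{\em Step 2: $K$ has logarithmic size.}
We claim that, for every nonempty finite $S$,
\begin{equation}\label{eq:log}
\sum_{i\in S}\|K_i\|^2\le C\log(2|S|).
\end{equation}
Cover $\Tb$ by finitely many discs with centers $z_l\in\Tb$. Choose them so small that $\|P(z)-P(z_l)\|\le1/2$ on each disc, and $P$ is holomorphic and bounded on the disc of twice the radius.

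For $z\in\Tb$ in such a disc, $P(z)$ is bounded below by $1/2$ on the range of $P(z_l)$. Both ranges have dimension $q$. So every unit vector in the range of $P(z)$ is $P(z)b$, with $b$ in the range of $P(z_l)$ and $\|b\|\le2$. Truncate the Taylor series of $P$ at $z_l$ after $n$ terms. This approximates $P(z)b$ within $C2^{-n}$ by a vector in a fixed space of dimension at most $qn$.

Take $n$ of order $\log(2|S|)$, and let $Q$ be the orthogonal projection onto the sum of these spaces over all discs. Then $Q$ has rank at most $C\log(2|S|)$, and $\|P(z)(I-Q)\|\le|S|^{-1/2}$ on $\Tb$. It follows that $\|K_i(I-Q)\|\le\sigma|S|^{-1/2}$. Also $\sum_i\|K_iQ\|^2\le\|K\|^2\operatorname{rank}Q$. Adding the two parts proves \eqref{eq:log}.

\smallskip
{\em Step 3: a height function.}
Let $u$ be the vector $(\|K_i\|)_i$ plus a strictly positive vector of $\ell^2$. It is bounded, and it satisfies \eqref{eq:log} with another constant. Define $\pi$ by \eqref{eq:smooth}. By the Cauchy--Schwarz inequality,
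\[
\pi_i^2\le2\sum_{l\geq0}2^{-l}\sum_j\big((\omega/\Delta)^l\big)_{ij}u_j^2 .
\]
Each matrix $(\omega/\Delta)^l$ is doubly substochastic. So the sum over $i\in S$ of the inner sum has the form $\sum_jc_ju_j^2$, with $0\le c_j\le1$ and $\sum_j c_j\le|S|$. This is at most the supremum of $\sum_{j\in S'}u_j^2$ over sets with $|S'|=|S|$. Hence
\[
\sum_{i\in S}\pi_i^2\le C_1\log(2|S|).
\]

Define the {\em height} of agent $i$ as $\tau_i=-\log\pi_i$. If all agents of a finite set $S$ have height at most $\rho$, then $|S|e^{-2\rho}\le C_1\sqrt{2|S|}$, so $|S|\le2C_1^2e^{4\rho}$. Thus the sets $\{\tau\le\rho\}$ are finite, they exhaust $V$, and
\begin{equation}\label{eq:mass}
\sum_{\tau_i\le\rho}\pi_i^2\le C_2\,\rho\qquad(\rho\ge1).
\end{equation}

Slowly varying functions of the height almost commute with $A$. Indeed, $\omega\pi\le2\Delta\pi$ and the Cauchy--Schwarz inequality give
\[
\sum_{i,j}\omega_{ij}(\pi_j/\pi_i)^{1/2}|f_i||g_j|\le\sqrt2\,\Delta\|f\|\|g\| .
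\]
Moreover, $|\tau_i-\tau_j|\le(\pi_j/\pi_i)^{1/2}+(\pi_i/\pi_j)^{1/2}$. Let $\varphi$ be bounded and $(1/b)$-Lipschitz, and let it act as multiplication by $\varphi(\tau_i)$. Then
\begin{equation}\label{eq:comm}
\|A\varphi-\varphi A\|\le3\Delta/b .
\end{equation}

\smallskip
{\em Step 4: no distant layer absorbs the flock.}
We claim that there is $b\geq1$ such that, for all large $\rho$, the layer $\Lambda=\{\rho<\tau\le\rho+2b\}$ satisfies
\begin{equation}\label{eq:active}
\|1_\Lambda A^m\|>1/2 .
\end{equation}
Suppose that \eqref{eq:active} fails for some $\rho$. Let $\varphi$ decrease linearly from $1$ to $0$ on $[\rho,\rho+b]$, and let $\psi$ do so on $[\rho+b,\rho+2b]$. Extend both as constants on either side. Put $A'=\psi A$, which has finite rank. The constants below depend on neither $\rho$ nor $b$.

Let $c_0>0$ be a lower bound for $I-A$. Since $\varphi\psi=\varphi$, we have $\varphi(I-A)=\varphi(I-A')$. So \eqref{eq:comm} gives
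\begin{equation}\label{eq:in}
c_0\|\varphi f\|\le\|(I-A)\varphi f\|\le\|(I-A')f\|+\frac{3\Delta}b\|f\| .
\end{equation}
By \eqref{eq:comm} again, $\|(A')^m-\psi^mA^m\|\le C/b$. The function $(1-\varphi)\psi^m$ takes values in $[0,1]$ and vanishes outside $\Lambda$. Hence $\|(1-\varphi)(A')^m\|\le1/2+C/b$. Since $I-(A')^m=\sum_{j<m}(A')^j(I-A')$, we obtain
\begin{equation}\label{eq:out}
\|(1-\varphi)f\|\le C\|(I-A')f\|+\Big(\frac12+\frac Cb\Big)\|f\| .
\end{equation}
Fix $b$ large. Then \eqref{eq:in} and \eqref{eq:out} give $\|(I-A')f\|\ge c_1\|f\|$, with $c_1>0$ independent of $\rho$. As $A'$ has finite rank, $I-A'$ is invertible. Its adjoint $I-A^\top\psi$ is therefore also bounded below by $c_1$.

But $q\ge1$, so there is a unit vector $g$ with $A^\top g=g$. For this vector,
\[
c_1\le\|(I-A^\top\psi)g\|=\|A^\top(1-\psi)g\|\le\Delta\|1_{\{\tau>\rho\}}g\| .
\]
This is false for large $\rho$, and \eqref{eq:active} follows.

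\smallskip
{\em Step 5: conclusion.}
Let $\Lambda_n=\{2bn<\tau\le2b(n+1)\}$. By \eqref{eq:mass}, there are infinitely many $n$ with
\[
\sum_{i\in\Lambda_n}\pi_i^2\le C_3:=4bC_2 .
\]
Take a large such $n$. Put $Y=1_{\Lambda_n}A^m$ and $s=\|Y\|$, so that $s>1/2$ by \eqref{eq:active}. The Hilbert--Schmidt norm of $1_{\Lambda_n}K$ is at most $\sqrt{C_3}$. By \eqref{eq:split}, the $j$-th singular value of $Y$ is then at most $1/8+\sqrt{C_3/j}$. So at most $64C_3$ singular values exceed $1/4$.

It follows that the operator
\[
H=2(I-YY^*/s^2)\ge0
\]
has at most $64C_3$ eigenvalues below $1$, and no other spectrum there. Its off-diagonal entries are dominated by those of $8\omega^{2m}$. Apply Lemma \ref{le:loc} with $\varepsilon=1/4$, $M=8$, $k=2m$ and $R=\lceil64C_3\rceil$. The resulting $h$ does not depend on $n$. Suppose that $N_h<\infty$, and let $S$ be the set given by the lemma.

Let $v$ be a unit eigenvector of $YY^*$ for the eigenvalue $s^2$. Then $H[v]=0$, so $\|1_{S^c}v\|\le1/4$ and
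\[
\|Y^*1_Sv\|\ge s-s/4>3/8 .
\]
On the other hand, $\|K_i\|\le\pi_i\le e^{-2bn}$ on $\Lambda_n$. So \eqref{eq:split} gives
\[
\|Y^*1_Sv\|\le1/8+|S|^{1/2}e^{-2bn}.
\]
Thus $16RN_h\ge|S|\ge e^{4bn}/16$ for infinitely many $n$, a contradiction. Hence $N_h=\infty$. \hfill$\Box$

\end{document}
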